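# Minimal Reachability of the Hardest Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many actuators approximate reachability can save over controllability when the actuators are chosen after the target is known, but the target is the hardest one. Suppose that every state of an $n$-state linear time-invariant system can be reached, up to relative squared error $\epsilon$, by actuating at most $k$ states, with no bound on the input. Set $L=\ln(en/k)/\ln(1/\epsilon)$. For $\epsilon$ bounded away from one, we prove that $2kL+O(k(1+L)^{3/4})$ actuators make the system controllable. For systems with distinct eigenvalues, the leading term is $kL$. Both leading constants are optimal as $L\to\infty$, already for symmetric systems. Moreover, for fixed $\epsilon$, the greedy algorithm for controllability approximates the cost of the hardest target within a factor $O(\ln n)$, and a factor $(1-\alpha)\ln n$ is NP-hard for every $\alpha>0$. Thus, this cost is much easier to approximate than that of a prescribed target.

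## I. Introduction

Actuators in large networks are expensive, and two design objectives have been proposed to keep their number small:

i. controllability, where one set of actuators must serve all state transfers [2], [3];

ii. reachability, where the actuators must serve a single given transfer, exactly or up to a small error [1].

Tzoumas, Jadbabaie and Pappas [1] motivate the second objective with a star network. There, controllability requires an actuator on every leaf, while one actuator moves the center. They also introduce an error level $\epsilon$, which the designer can trade against the number of actuators.

In this paper, we ask whether such savings can hold for *all* targets of one system. That is, can every target be cheap to approach, each with its own actuators, while controllability remains expensive? For $\epsilon=0$ it cannot, since finitely many proper subspaces do not cover $\mathbb R^n$. For $\epsilon>0$ this argument fails, because there are exponentially many actuator sets and each serves a neighborhood of its reachable subspace.

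We determine the largest possible saving. If $k$ actuators suffice for each target at relative squared error $\epsilon$, then the number needed for controllability is at most

$$
(2+o(1))\,k\,\frac{\ln(n/k)}{\ln(1/\epsilon)},
$$

for fixed $\epsilon\in(0,1)$ and $n/k\to\infty$. The constant $2$ is attained. It becomes $1$, and is again attained, when the eigenvalues are distinct.

This has an algorithmic consequence. Minimal controllability admits a greedy $O(\ln n)$ approximation [2]. In contrast, Jadbabaie, Olshevsky, Pappas and Tzoumas [4] showed that the approximation guarantee claimed in [1] is invalid. They also showed that, for a prescribed target, a factor $2^{\Omega(\log^{1-\delta}n)}$ is out of reach unless NP has randomized quasi-polynomial algorithms, even when some error is allowed. The recent survey [5] reviews this contrast. We prove that, for fixed $\epsilon$, the guarantee of [2] holds against a smaller benchmark: the number of actuators that the hardest single target needs at error $\epsilon$. We also prove that the logarithmic factor is necessary unless P = NP.

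The closest earlier results concern two special families of subspaces. For lines, Akçakaya and Tarokh [6] and Mulayoff and Michaeli [7] bound the dimension in which a dictionary can sparsely approximate all vectors. Our extremal systems with repeated eigenvalues use block dictionaries of the kind in [7]. For coordinate subspaces, the question is a variant of the comparison between fractional and integral covers, due to Lovász [8]. Reachable subspaces can have any dimension and meet at any angles, so the two phenomena can occur in one system. Our main work is to prove that their costs do not add. To our knowledge, the question has not been considered for linear systems or for general families of subspaces.

Section II formulates the problems, and Section III states the results. Section IV discusses an example and an extension, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

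*Notation.* We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\|\cdot\|$ for the Euclidean norm. The orthogonal projection onto a subspace $U$ is $\Pi_U$. For $Y\subseteq U$, we set $U\ominus Y=U\cap Y^\perp$. Entropies, denoted $H$, use natural logarithms.

### A. Model

Consider the system

$$
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad A\in\mathbb R^{n\times n},
$$

whose states we also call nodes. We adopt the input structure of [1].

**Assumption 1.** $B$ is diagonal, with $B_{ii}=1$ for $i$ in a set $S\subseteq[n]$ of actuated nodes, and $B_{ii}=0$ otherwise. The input is unconstrained.

At any positive time, the reachable states form the subspace

$$
V_S=\sum_{i\in S}V_i,\qquad V_i=\operatorname{span}\{e_i,Ae_i,\dots,A^{n-1}e_i\}.
$$

### B. Controllability and the Hardest Target

**Problem 1 (Minimal Controllability).** Find $c(A)=\min\{|S|:V_S=\mathbb R^n\}$.

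**Problem 2 (Minimal Reachability of the Hardest Target).** Given $\epsilon\in[0,1)$, find

$$
r_\epsilon(A)=\max_{\|v\|=1}\ \min\{|S|:\operatorname{dist}(v,V_S)^2\le\epsilon\}.
$$

The inner minimum is the $\epsilon$-close feasibility problem of [1]. Clearly, $1\le r_\epsilon(A)\le r_0(A)=c(A)$. We seek the best inequality in the opposite direction.

For $1\le k\le n$ and $0<\epsilon<1$, set

$$
\Lambda=\ln(en/k),\qquad \ell=\ln(1/\epsilon),\qquad L=\Lambda/\ell .
$$

We often use that at most $e^{k\Lambda}$ subsets of $[n]$ have size at most $k$.

## III. Main Results

We first determine the gap between Problems 1 and 2. We then give an approximation algorithm for Problem 2 and a hardness result of the same order.

### A. The Gap Between Reachability and Controllability

The starting point is a random target whose approximation error is small in every direction at once.

**Lemma 1.** Suppose that $r_{\epsilon'}(A)\le k$ for some $\epsilon'<\epsilon$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. There are a fixed invertible matrix $Q$, a set $S=S(g)$ with $|S|\le k$, and a vector $\hat g=\hat g(g)\in QV_S$, such that

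$$
\mathbb E\,(g-\hat g)(g-\hat g)^T\preceq\epsilon I .
$$

The next lemma is a rate-distortion converse (cf. [6], [7], [9]). Because of Lemma 1, it holds in all subspaces for one and the same distribution of $S$.

**Lemma 2.** Let $S_1,\dots,S_s$ be independent copies of the set in Lemma 1, and let $U$ be a fixed subspace of dimension $m$. Let $Y_1,\dots,Y_s\subseteq U$ be subspaces determined by $(S_1,\dots,S_s)$, with $Y_j\supseteq\Pi_UQV_{S_j}$. Set $y=\frac1s\sum_j\mathbb E\dim Y_j$ and $H=H(Y_1,\dots,Y_s)$. Then, for all $x>0$ and $M\ge2$,

$$
(m-y)\ln(1+x)\le m\ln(1+\epsilon x)+2H/s, \tag{1}
$$

$$
(1-1/M)\,\ell\,(m-y)\le y\ln M+2H/s. \tag{2}
$$

These lemmas lead to our main result.

**Theorem 1.** For every $\epsilon_0<1$ there is a constant $C$ such that, for all $1\le k\le n$ and $0<\epsilon\le\epsilon_0$:

(i) every $A\in\mathbb R^{n\times n}$ with $r_\epsilon(A)\le k$ satisfies
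$$c(A)\le 2kL+Ck(1+L)^{3/4};$$

(ii) some symmetric $A\in\mathbb R^{n\times n}$ with $r_\epsilon(A)\le k$ satisfies
$$c(A)\ge 2kL-Ck(1+L)^{3/4}.$$

A union of $k$ disjoint paths has $c(A)=k$. Hence, the largest possible $c(A)$ has order $k(1+L)$ in the whole range of the theorem, and it is $(2+o(1))kL$ whenever $L\to\infty$. In particular, if the error is polynomially small in $k/n$, then approximate reachability of all targets saves only a constant factor.

The factor $2$ is due to repeated eigenvalues.

**Theorem 2.** Restrict both parts of Theorem 1 to matrices with $n$ distinct eigenvalues. Then both hold with $kL$ in place of $2kL$.

We outline the proof of Theorem 1(i). Take the union of about $L$ independent copies of $S$. Each copy shrinks the unreachable dimension by a factor of about $\epsilon$, as in set cover. The obstruction to further shrinking is a subspace of dimension up to about $2kL$, on which the nodes act like a dictionary. Adding one node for each of these dimensions would give $3kL$ in total. We show instead that at most about $kL$ dimensions remain. Otherwise, the sampled nodes would have many linear dependencies, and these would give a description of the sample shorter than Lemma 2 permits.

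### B. Approximation Algorithm for Problem 2

Consider the greedy rank algorithm of [2]. It uses neither a target nor $\epsilon$, and it runs in polynomial time for rational $A$.

> **Algorithm 1.** *Input:* $A$. *Output:* $T\subseteq[n]$ with $V_T=\mathbb R^n$.
>
> Set $T=\emptyset$. While $V_T\ne\mathbb R^n$, add to $T$ a node $i$ that maximizes $\dim(V_T+V_i)$.

**Theorem 3.** For every $A$ and every $\epsilon\in(0,1)$, the output of Algorithm 1 satisfies

$$
r_\epsilon(A)\le c(A)\le|T|\le\Big(1+\frac{6}{\ln(1/\epsilon)}\Big)\,r_\epsilon(A)\ln\frac{en}{r_\epsilon(A)}+1 .
$$

For fixed $\epsilon$, combining Theorem 1 with the guarantee in [2] would lose two logarithmic factors. Theorem 3 loses only one. Its leading constant tends to $1$ as $\epsilon\to0$.

### C. Intractability of Problem 2

**Theorem 4.** Fix $\epsilon,\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns a number between $r_\epsilon(A)$ and $(1-\alpha)\,r_\epsilon(A)\ln n$ for all rational $A$ of sufficiently large dimension $n$. This holds even for matrices with distinct eigenvalues.

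Hence, for fixed $\epsilon$ and unless P = NP, the best polynomial-time factor for Problem 2 lies between $(1-o(1))\ln n$ and $(1+6/\ell+o(1))\ln n$.

## IV. Examples and Discussions

### A. Star Network

Consider the star of [1], with center $1$ and $A=-I+e_1(e_2+\dots+e_n)^T$, where $n\geq2$. For each leaf, $V_i=\operatorname{span}\{e_1,e_i\}$. Therefore, $c(A)=n-1$, while the target $e_1$ needs one actuator.

For a general target, it is optimal to actuate the leaves with the largest coordinates in absolute value. The hardest target is constant on the leaves and zero at the center, so

$$
r_\epsilon(A)=\lceil(1-\epsilon)(n-1)\rceil .
$$

Theorem 1 shows that an expensive target exists in every system that is expensive to control. For fixed $\epsilon$, some target needs $\Omega(c(A)/\ln n)$ actuators.

### B. Output Reachability

The proofs of Theorems 1(i) and 3 use only that $V_1,\dots,V_n$ span a Euclidean space of dimension at most $n$. They therefore also apply to the output reachability objective of [1], with each $V_i$ replaced by its image under the output matrix. In that case, $c(A)$ is the least number of actuators for output controllability.

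## V. Concluding Remarks

We determined how much approximate reachability of the hardest target can save over controllability. For errors bounded away from one, the order of the largest saving is now known, and so is its leading constant as $L\to\infty$.

Two questions remain. First, we have not determined the leading constant for bounded $L$. Second, for fixed $\epsilon$, the constants in Theorems 3 and 4 differ by $6/\ln(1/\epsilon)$.

## Appendix: Proofs of the Main Results

### A. Lemma 1

*Proof.* For $v\in\mathbb R^n$, let $S(v)$ be the first set, in a fixed order, with $|S|\le k$ and $\operatorname{dist}(v,V_S)^2\le\epsilon'\|v\|^2$. Let $z(v)=v-\Pi_{V_{S(v)}}v$.

For $\Sigma\succ0$, set $\mathcal E(\Sigma)=\mathbb E\,z(v)z(v)^T$, where $v\sim\mathcal N(0,\Sigma)$. This is continuous in $\Sigma$, by dominated convergence applied to the Gaussian density. Also, $\operatorname{tr}\mathcal E(\Sigma)\le\epsilon'\operatorname{tr}\Sigma$. Hence, the map

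$$
\Sigma\mapsto\frac1\epsilon\Big(\mathcal E(\Sigma)+\frac{\epsilon-\operatorname{tr}\mathcal E(\Sigma)}{n}I\Big)
$$

sends the nonempty compact convex set $\{\Sigma:\operatorname{tr}\Sigma=1,\ \Sigma\succeq\frac{\epsilon-\epsilon'}{n\epsilon}I\}$ to itself. By Brouwer's theorem it has a fixed point, at which $\mathcal E(\Sigma)\preceq\epsilon\Sigma$. Take $Q=\Sigma^{-1/2}$, $g=Qv$, $S=S(v)$ and $\hat g=Q(v-z(v))$. ∎

*Conventions.* It suffices to prove the upper bounds in Theorems 1–3 under the hypothesis of Lemma 1. Indeed, we may apply them at error levels that decrease to $\epsilon$, with $(1+\epsilon_0)/2$ in place of $\epsilon_0$, and the bounds are continuous in the error level.

In Sections B, C, D and F below, we write $V_S$ for $QV_S$. This changes no dimensions. For a subspace $U$, define

$$
\kappa_S(U)=\dim\Pi_UV_S=\dim\Pi_{V_S}U=\dim U-\dim(U\cap V_S^\perp),\qquad \kappa(U)=\mathbb E\,\kappa_S(U).
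$$

With $s=1$ and $Y_1=\Pi_UV_S$, Lemma 2 applies with $y=\kappa(U)$ and $H\le k\Lambda$. We call this its *single-set form*.

### B. Lemma 2

*Proof.* For a fixed subspace $Y\subseteq U$, let

$$
\phi(g,Y)=\frac{x\big(\epsilon\|\Pi_Ug\|^2-\|\Pi_{U\ominus Y}g\|^2\big)}{2(1+\epsilon x)}+\frac{m-\dim Y}{2}\ln(1+x)-\frac m2\ln(1+\epsilon x).
$$

Consider the expected exponential of the first term. Each Gaussian coordinate in $Y$ contributes a factor $(1+\epsilon x)^{1/2}$, and each coordinate in $U\ominus Y$ contributes $((1+\epsilon x)/(1+x))^{1/2}$. Thus, $\mathbb Ee^{\phi(g,Y)}=1$.

Let $g_j,\hat g_j$ be the vectors associated with $S_j$, and let $\pi$ be the probability mass function of $\mathbf Y=(Y_1,\dots,Y_s)$. We bound the term of the realized value of $\mathbf Y$ by the sum over all its values. Since the $g_j$ are independent, this gives

$$
\mathbb E\Big[\pi(\mathbf Y)\exp\sum_j\phi(g_j,Y_j)\Big]\le1 .
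$$

By Jensen's inequality, $\sum_j\mathbb E\,\phi(g_j,Y_j)\le H$.

Since $\Pi_U\hat g_j\in Y_j$, Lemma 1 gives

$$
\mathbb E\|\Pi_{U\ominus Y_j}g_j\|^2\le\mathbb E\|\Pi_U(g_j-\hat g_j)\|^2\le\epsilon m=\epsilon\,\mathbb E\|\Pi_Ug_j\|^2 .
$$

So the first term of $\phi(g_j,Y_j)$ has nonnegative expectation, and (1) follows. For (2), take $x=(M-1)/\epsilon$. Then $1+\epsilon x=M$, and $\ln(1+x)\ge\ln M+(1-1/M)\ell$ by concavity of the logarithm. ∎

### C. Theorem 1(i)

*Proof.* All implied constants depend only on $\epsilon_0$.

We may assume that $L\ge L_0$ for a large constant $L_0$. To see this, suppose that $L<L_0$ and set $\epsilon_1=e^{-\Lambda/L_0}>\epsilon$. If $\epsilon_1\le\epsilon_0$, the case $L=L_0$, applied at error $\epsilon_1$, gives $c(A)=O(k)$. Otherwise, $\Lambda=O(1)$ and $c(A)\le n=O(k)$.

Let $S_1,S_2,\dots$ be independent copies of $S$, and set

$$
T_t=S_1\cup\dots\cup S_t,\qquad h(t)=\mathbb E\dim V_{T_t}^\perp,\qquad t_0=\lceil L\rceil,\qquad M=\lceil L^{1/3}\rceil .
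$$

If $V_T\neq\mathbb R^n$, some node increases its dimension. Therefore,

$$
c(A)\le kt+h(t)\quad\text{for all }t. \tag{3}
$$

**Step 1: The first $t_0+1$ sets.** Apply the single-set form of (1) to $U=V_{T_t}^\perp$, conditionally on $T_t$, with $x=1/L$. Since $\ln(1+1/L)\ge1/(1+L)$,

$$
h(t+1)\le\theta h(t)+2k\Lambda(1+L),\qquad\theta=\epsilon(1+1/L)\le1 .
$$

Here $\theta^{t_0}n\le e\,\epsilon^Ln=k$, so $h(t_0)=O(k\Lambda L^2)$. One application of (2), with its parameter equal to $2$, then gives

$$
h(t_0+1)=O(kL^3). \tag{4}
$$

**Step 2: Reduction to a small subspace.** The function $U\mapsto\dim U-M\kappa(U)$ takes finitely many values. Let $W$ be a maximizer, and let $d=\dim W$. Comparison with $U=\{0\}$ gives $\kappa(W)\le d/M$. By (2),

$$
(1-1/M)^2\ell d\le(d/M)\ln M+2k\Lambda .
$$

Hence, for large $L_0$,

$$
d\le3kL,\qquad\kappa(W)\le3kL/M. \tag{5}
$$

Set $\Delta(U)=\dim U-\dim(U\cap W)$. The dimension of the image of a subspace under a fixed linear map is submodular, so $\kappa$ is submodular. Together with the maximality of $W$, this gives

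$$
\kappa(U)-\kappa(U\cap W)\ge\kappa(U+W)-\kappa(W)\ge\Delta(U)/M .
$$

Equivalently, $\mathbb E\,\Delta(U\cap V_S^\perp)\le(1-1/M)\Delta(U)$. With $t_1=t_0+1+M^2$, equation (4) yields

$$
\mathbb E\,\Delta(V_{T_{t_1}}^\perp)\le e^{-M}O(kL^3)=O(k). \tag{6}
$$

Steps 3–5 find a $t\le t_1$ for which

$$
\mathbb E\dim(W\cap V_{T_t}^\perp)\le kL+O(kL^{2/3}\ln L). \tag{7}
$$

The left side does not increase with $t$. So (3) at $t_1$, together with (6) and (7), gives $c(A)\le2kL+O(kL^{2/3}\ln L)$, which proves the theorem.

**Step 3: A decomposition of node sets.** For $X\subseteq[n]$, write $\bar V_X=\Pi_WV_X$, and call such subspaces *flats*. For a flat $G$, let $[G]=\{i:\bar V_{\{i\}}\subseteq G\}$.

Every flat is generated by at most $d\le3kL$ nodes, hence by at most $4L$ sets of size at most $k$. So there are at most $e^{4kL\Lambda}$ flats, and at most $e^{8kL\Lambda}$ sets of the form $[G]\setminus[G']$.

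We use the standard sampling argument for nets [10]. Let $q=\lceil3\sqrt{nkL\Lambda}\rceil$. A sample of $q$ independent uniform nodes misses a given set of size at least $q$ with probability at most $e^{-q^2/n}\le e^{-9kL\Lambda}$. We can therefore fix a set $P$, with $|P|\le q$, that meets every set $[G]\setminus[G']$ of size at least $q$. Define

$$
G^\circ=\bar V_{P\cap[G]}\subseteq G,\qquad D(G)=[G]\setminus[G^\circ].
$$

The set $D(G)$ is disjoint from $P$, so $|D(G)|<q$. Also,

$$
\ln(Mq/k)\le\Lambda/2+O(\ln(L\Lambda)). \tag{8}
$$

Thus, naming a node of $P$ or of $D(G)$ costs about half as much as naming an arbitrary node.

For $T\subseteq[n]$, define $K_0(T)=T$ and $G_i(T)=\bar V_{K_i(T)}$. Let $K_{i+1}(T)$ be the smallest minimizer of

$$
\psi(K)=\dim\bar V_K-|K|\qquad\text{over}\qquad K\subseteq K_i(T)\cap[G_i(T)^\circ].
$$

It is well defined because $\psi$ is submodular. We omit the argument $T$ when it is clear. The chain has three properties.

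**(a)** *If $T'\subseteq T$, then $K_i(T')\subseteq K_i(T)$ for all $i$.*

This is the usual monotonicity of submodular minimizers [11]. By induction, the ground set of the minimization for $T'$ is contained in that for $T$. If $K'$ and $K$ are the respective smallest minimizers, then

$$
\psi(K'\cap K)\le\psi(K')+\psi(K)-\psi(K'\cup K)\le\psi(K').
$$

Hence $K'\subseteq K$.

**(b)** *There is a set $J_i\subseteq K_i\setminus K_{i+1}$, depending only on $T$ and $i$, such that*

$$
|J_i|\le\dim G_i-\dim G_{i+1},\qquad G_i=G_{i+1}+\bar V_{J_i},\qquad K_i\setminus(K_{i+1}\cup J_i)\subseteq D(G_i).
$$

Let $K=K_i\cap[G_i^\circ]$. Since $\psi(K_{i+1})\le\psi(K)$, we have $|K\setminus K_{i+1}|\le\dim\bar V_K-\dim G_{i+1}$. Form $J_i$ from $K\setminus K_{i+1}$ and at most $\dim G_i-\dim\bar V_K$ nodes of $K_i\setminus K$ that extend $\bar V_K$ to $G_i$. The other nodes of $K_i\setminus K$ lie in $D(G_i)$.

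**(c)** *For $r\ge1$ and $Z\subseteq K_r$, there is $X\subseteq P$ with $|X|\le|Z|$ such that $(K_r\setminus Z)\cup(Z\setminus K_{r+1})\cup X$ generates $G_r$.*

Let $G'$ be the flat generated by $(K_r\setminus Z)\cup(Z\setminus K_{r+1})$. Since $\psi(K_r)\le\psi(K_r\setminus Z)$, we have $\dim G_r-\dim G'\le|Z|$. Since $K_{r+1}\subseteq[G_r^\circ]$, we have $G_r=G'+G_r^\circ$. Finally, $G_r^\circ$ is generated by nodes of $P$, so at most $|Z|$ of them extend $G'$ to $G_r$.

**Step 4: Choice of a time and a level.** For $t\in\{t_0+M,t_0+2M,\dots,t_0+M^2\}$ and $r\in[M]$, let

$$
a(t,r)=\mathbb E\big[\dim G_r(T_t)-\dim G_r(T_{t-M})\big],
$$

$$
b(t,r)=\mathbb E\big|S_t\cap\big(K_r(T_t)\setminus K_{r+1}(T_t)\big)\big| .
$$

Both are nonnegative, the first by (a). For each $r$, the sum of $a$ over $t$ is at most $d\le3kL$. For each $t$, the sum of $b$ over $r$ is at most $k$. Hence, we can fix $(t,r)$ with

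$$
a(t,r)/L+b(t,r)\le4k/M. \tag{9}
$$

Put $T=T_t$, $T'=T_{t-M}$ and $N=T\setminus T'$. From now on, $K_i$, $G_i$ and $J_i$ refer to $T$. Let $J=J_0\cup\dots\cup J_{r-1}$. Call an index $j$ *new* if $t-M<j\le t$, and define

$$
U=W\ominus G_r(T'),\qquad Y_j=\Pi_U(G_r+\bar V_{S_j})\quad\text{for new }j .
$$

The subspace $U$ is determined by $S_1,\dots,S_{t-M}$, and $Y_j\supseteq\Pi_UV_{S_j}$. By (a), (5) and (9),

$$
\dim U\ge d-\dim G_r,\qquad\mathbb E\dim Y_j\le7kL/M. \tag{10}
$$

Let $H$ be the entropy of the $M$ subspaces $Y_j$, conditional on $S_1,\dots,S_{t-M}$. Apply (2) under this conditioning, with $s=M$, and take expectations. Using (10) and $\dim U\le3kL$, we obtain

$$
d-\mathbb E\dim G_r\le\frac{2H}{M\ell}+O(kL^{2/3}\ln L). \tag{11}
$$

**Step 5: A short description of the $Y_j$.** Given $S_1,\dots,S_{t-M}$, record the following data in order.

1. The set $X_1=N\cap\big(J\cup(K_r\setminus K_{r+1})\big)\subseteq[n]$.
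2. For each node of $T'\cup X_1$, the largest $i\le r$ for which it lies in $K_i$.
3. The set $X_2\subseteq P$ given by (c) for $Z=N\cap K_r$.

These data determine $G_r$, by (c). By (b), they then determine $G_{r-1},\dots,G_0$, because $G_i=G_{i+1}+\bar V_{(T'\cup X_1)\cap K_i}$ for $i<r$. Next, record:

4. The set $X_3=N\setminus(K_r\cup J)$. By (b), it lies in the known set $D(G_0)\cup\dots\cup D(G_{r-1})$, which has at most $Mq$ nodes.
5. For each new $j$, the set $S_j\setminus K_r$. It lies in the known set $T'\cup X_1\cup X_3$, which has at most $kt$ nodes.

The five items determine every $Y_j$.

A random subset $X$ of a known set with at most $n'\ge k$ elements satisfies

$$
H(X)\le\mathbb E|X|\,\ln(n'/k)+k .
$$

This follows from Gibbs' inequality with the weights $(k/n')^{|X|}$, whose sum is at most $e^k$.

Let $\nu=\mathbb E|N\cap J|$. By (9) and the exchangeability of $S_1,\dots,S_t$, we have $\mathbb E|X_1|\le\nu+4k$. Also, $|X_2|+|X_3|\le kM-|N\cap J|$. Items 2 and 5 cost at most $kt\ln(M+1)$ and $kM\ln(et)$, respectively. Using (8) and $t\le2L$, we get

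$$
\begin{aligned}
H&\le(\nu+4k)\Lambda+(kM-\nu)\ln(Mq/k)+3k+kt\ln(M+1)+kM\ln(et)\\
&\le\tfrac12\Lambda(kM+\nu)+O\big(k\Lambda+kM\ln(L\Lambda)+kL\ln L\big).
\end{aligned} \tag{12}
$$

It remains to bound $\nu$. The set $J$ depends only on the union $T$, so a uniformly random permutation of $S_1,\dots,S_t$ leaves it unchanged. For each node of $J$, select one set that contains it. The node can lie in $N$ only if this set is placed among the last $M$, which has probability $M/t\le M/L$. Therefore, by (b),

$$
\nu\le\frac ML\,\mathbb E|J|\le\frac ML\,\mathbb E[\dim G_0-\dim G_r].
$$

Substitute this in (12), and note that $\ln(L\Lambda)/\ell=O(\ln L)$. Then

$$
\frac{2H}{M\ell}\le kL+\mathbb E[\dim G_0-\dim G_r]+O(kL^{2/3}\ln L).
$$

When we combine this with (11), the term $\mathbb E\dim G_r$ cancels. Since $d-\dim G_0=\dim(W\cap V_T^\perp)$, we obtain (7). ∎

### D. Theorem 2(i)

*Proof.* As in Section C, we may assume that $L\ge L_0$, and (4) holds.

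For each eigenvalue of $QAQ^{-1}$, choose a left eigenvector $w\in\mathbb C^n$, and let $U_w=\operatorname{span}\{\operatorname{Re}w,\operatorname{Im}w\}$. Say that $T$ *misses* $w$ if $U_w\perp V_T$. The eigenvectors are linearly independent, so $T$ misses at most $\dim V_T^\perp$ of them. By the Popov–Belevitch–Hautus (PBH) test, $V_T=\mathbb R^n$ if $T$ misses none.

Let $u=\dim U_w$, and let $F$ be the event that $S$ does not miss $w$. Outside $F$, we have $\Pi_{U_w}\hat g=0$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
(1-\epsilon)u\le\mathbb E\big[\|\Pi_{U_w}g\|^2\mathbf 1_F\big]\le\sqrt{(u^2+2u)\,\mathbb P(F)} .
$$

Thus, $\mathbb P(F)\ge(1-\epsilon_0)^2/3$. By (4), after $t_0+O(\ln L)$ sets the expected number of missed eigenvectors is at most $k$. One more node for each of them gives $c(A)\le kL+O(k\ln L)$. ∎

### E. Theorems 1(ii) and 2(ii)

*Proof.* For bounded $L$, enlarge $C$ and use the adjacency matrix of a path, which has distinct eigenvalues and $c=1$. So let $L$ be large.

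Partition the $n$ nodes into $k$ blocks, each of size $m\ge\lfloor n/k\rfloor$. It suffices to construct on each block a symmetric matrix with $r_\epsilon=1$ and large $c$. The direct sum then has $r_\epsilon\le k$, and the values of $c$ add. Shifting the blocks by multiples of $I$ makes their spectra disjoint and does not change any $V_i$.

We use two facts. For a symmetric matrix, $V_i$ is spanned by the projections of $e_i$ onto the eigenspaces. Also, a subspace $X$ has an orthonormal basis all of whose vectors have nonzero $i$-th entry whenever $\Pi_Xe_i\ne0$; a uniformly random orthonormal basis has this property almost surely.

*Repeated eigenvalues.* Let $d=\lfloor2L-C'\ln L\rfloor$. Since $n/k=e^{-1}\epsilon^{-L}$, a large enough $C'=C'(\epsilon_0)$ gives $4d^3\epsilon^{-d/2}\le n/k$. Set $N=\lfloor3d^3\epsilon^{-d/2}\rfloor+1$, so that $N+d\le m$.

We claim that there are unit vectors $u_1,\dots,u_N\in\mathbb R^d$ such that every unit vector is within $\sqrt\epsilon$ of some line $\mathbb Ru_i$. A uniformly random line is within $\rho<1$ of a given unit vector with probability at least $\rho^{d-1}/d$. This follows by projecting the two spherical caps onto balls of dimension $d-1$. For $\rho=(1-1/d)\sqrt\epsilon$, the probability is at least $\epsilon^{(d-1)/2}/(ed)$.

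The unit sphere has a $(\sqrt\epsilon/d)$-net with at most $(3d/\sqrt\epsilon)^d$ points. By $\ln z\le z/e$,

$$
d\ln(3d/\sqrt\epsilon)\le\frac{3d^2}{e\sqrt\epsilon}<\frac{N\epsilon^{(d-1)/2}}{ed}.
$$

So, with positive probability, every point of the net is within $\rho$ of one of $N$ independent random lines. The claim follows.

Let $R\in\mathbb R^{d\times m}$ have as columns the vectors $u_i/\sqrt{2N}$, then the columns of $(I-\frac1{2N}\sum_iu_iu_i^T)^{1/2}$, and then zeros. Thus, $RR^T=I$. Take a symmetric matrix whose kernel is the row space of $R$. On $X=\ker R$, give it distinct nonzero eigenvalues and an eigenbasis as in the second fact.

For $i\le N$, we have $\|Re_i\|<1$, so $\Pi_Xe_i\ne0$ and $V_i=X\oplus\mathbb R\,R^Tu_i$. Hence $\operatorname{dist}(v,V_i)=\operatorname{dist}(Rv,\mathbb Ru_i)$, and $r_\epsilon=1$. Each node contributes at most one dimension of the kernel, so $c\ge d=2L-O(\ln L)$.

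*Distinct eigenvalues.* Let

$$
t=\lfloor L-2-C'\ln L\rfloor,\qquad q=\lceil t^2/\epsilon\rceil,\qquad p=\lceil5t\epsilon^{-t}\ln q\rceil .
$$

For large $C'$ and $L$, we have $q-t^2\ge2$ and $pq\le24t^5\epsilon^{-t-2}\le n/k$.

A random $t^2$-subset of $[q]$ contains a given $t$-subset with probability at least $((t^2-t+1)/q)^t\ge\epsilon^t/4$. A union bound therefore gives $t^2$-subsets $Z_1,\dots,Z_p$ of $[q]$ such that every $t$-subset lies in one of them.

Split the block into $q$ groups of at least $p$ nodes each. For each group $a$, choose orthonormal vectors $h_{a,1},\dots,h_{a,p}$, each with support exactly that group. The vectors

$$
w_j=(q-t^2)^{-1/2}\sum_{a\notin Z_j}h_{a,j},\qquad j\in[p],
$$

are orthonormal, and $\sum_j(e_i^Tw_j)^2\le1/(q-t^2)<1$ for every node $i$. By the second fact, we can complete them to an orthonormal basis by vectors with no zero entry. Take a symmetric matrix with this eigenbasis and distinct eigenvalues.

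For a node $i$ in group $a$, we have $V_i^\perp=\operatorname{span}\{w_j:a\in Z_j\}$. The average of $\operatorname{dist}(v,V_i)^2$ over the groups is thus at most $(t^2/q)\|v\|^2\le\epsilon\|v\|^2$, so $r_\epsilon=1$. Any $t$ nodes miss some $w_j$, so $c>t=L-O(\ln L)$. ∎

### F. Theorem 3

*Proof.* Let $k=r_\epsilon(A)$ and $\beta=1+(2\ln2)/\ell$. Let $T$ be the current set of Algorithm 1, and put $U=V_T^\perp$ and $m=\dim U$. The single-set form of (2), with $M=2$, gives

$$
\kappa(U)\ge(m-4kL)/\beta .
$$

Since $\kappa_S(U)=\dim V_{T\cup S}-\dim V_T$, some set of at most $k$ nodes increases the dimension by at least this amount. By submodularity, some single node increases it by at least $(m-4kL)/(\beta k)$.

Hence, while $m-4kL$ is positive, each iteration multiplies it by at most $1-1/(\beta k)$. After $\lceil\beta k\ln(n/k)\rceil$ iterations, $m\le4kL+k$. Each later iteration reduces $m$ by at least one. The total number of iterations is at most

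$$
\beta k(\Lambda-1)+1+4kL+k\le k\Lambda\Big(1+\frac{4+2\ln2}{\ell}\Big)+1\le k\Lambda\Big(1+\frac6\ell\Big)+1 . \qquad ∎
$$

### G. Theorem 4

*Proof.* We use the following result of Dinur and Steurer [12, Corollary 1.5]. For every $\alpha'>0$, it is NP-hard to approximate the optimal value of set cover, equivalently of hitting set, within $(1-\alpha')\ln N$, where $N$ is the size of the instance.

Take an instance with nonempty sets $\mathcal L_1,\dots,\mathcal L_p\subseteq[m]$ and optimal value $\tau$, where $m,p\le N$. We may assume that $\alpha$ is rational. We may also assume that $\tau\ge4/\alpha$, since smaller values can be found by enumeration. Fix a rational $\gamma>0$ with $(1-\gamma)/(1+\gamma)>\epsilon$, and set

$$
\mu=\lceil N^{\alpha/2}\rceil,\qquad\delta=\gamma/(1+\mu m).
$$

As in [2], we prescribe the left eigenvectors. The new point is that the eigenvectors of all the sets $\mathcal L_j$ nearly coincide, so that one target tests all of them.

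The nodes are $0$, the elements $i\in[m]$, nodes $a_l$ for $l\in[\mu]$, and nodes $b_{j,l}$ for $j\in[p]$ and $l\in[\mu]$. Thus, $n=O(N^{1+\alpha/2})$. Let $R$ have the rows

$$
e_0,\qquad e_0+e_i,\qquad e_0+e_{a_l},\qquad w_{j,l}=e_{a_l}+\delta e_{b_{j,l}}+\delta\sum_{i\in\mathcal L_j}e_i .
$$

This matrix is triangular and invertible. Set $A=R^{-1}\operatorname{diag}(1,\dots,n)R$, so that the rows of $R$ are its left eigenvectors. We claim that

$$
\min\{\tau,\gamma\mu\}\le r_\epsilon(A)\le\tau+1. \tag{13}
$$

A hitting set together with node $0$ meets the support of every row. By the PBH test, this gives the upper bound.

For the lower bound, take $v=\mu^{-1/2}\sum_le_{a_l}$ and suppose that $|S|<\min\{\tau,\gamma\mu\}$. Some $\mathcal L_j$ is disjoint from $S$. The set $J=\{l:a_l,b_{j,l}\notin S\}$ has more than $(1-\gamma)\mu$ elements, and $w=\sum_{l\in J}w_{j,l}$ is orthogonal to $V_S$. Moreover,

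$$
\|w\|^2\le|J|\big(1+\delta^2(1+\mu m)\big)\le(1+\gamma)|J| .
$$

Therefore,

$$
\operatorname{dist}(v,V_S)^2\ge\frac{(v^Tw)^2}{\|w\|^2}\ge\frac{|J|}{(1+\gamma)\mu}>\epsilon,
$$

which proves (13).

Now suppose that an algorithm as in the theorem returns $\hat r$. There are two cases.

If $\hat r<\gamma\mu$, output $\hat r$. By (13),

$$
\tau\le\hat r\le(1-\alpha)(\tau+1)\ln n\le(1-\alpha/4+o(1))\,\tau\ln N .
$$

If $\hat r\ge\gamma\mu$, then $(\tau+1)\ln n\ge\gamma\mu$, so $\tau\ge N^{\alpha/2-o(1)}$. Output the size of the greedy hitting set. After $\lceil\tau\ln(p/\tau)\rceil$ greedy steps, at most $\tau$ sets remain to be hit. The size is therefore at most

$$
\tau(1+\ln(p/\tau))+1\le(1-\alpha/2+o(1))\,\tau\ln N .
$$

In both cases, we approximate $\tau$ within $(1-\alpha/5)\ln N$ for large $N$. By [12], this implies P = NP. ∎
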